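# Algorithms for Group-Private Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which one individual may account for many rounds and the learner is not told which. The actions must then hide any $m$ rounds at once. The usual remedy replaces $\epsilon$ by $\epsilon/m$ and adds $Km/\epsilon$ to the regret. We show that this is optimal for pure differential privacy, but can be polynomially suboptimal for $(\epsilon,\delta)$-privacy. In the second case we determine the minimax regret in $K$, $T$, $m$ and $\epsilon$ up to logarithmic factors. We also give a horizon-free algorithm that attains the non-private Lai–Robbins constant while hiding infinite sets of rounds, such as those of someone who appears in $t^{0.99}$ of the first $t$ rounds for every $t$. The same guarantee with $\delta=0$ forces nearly linear regret.

## 1 Introduction

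In a stochastic bandit problem, a learner repeatedly picks one of $K$ arms and collects a random reward. When the arms are treatments or advertisements, each reward is a fact about a person, and later actions can reveal it. Differential privacy limits this leakage by requiring that the law of the actions hardly change when one reward changes.

People come back, however. Tossou and Dimitrakakis (2016) end their paper by observing that an individual with $m$ observations can be protected by running their algorithms at level $\epsilon/m$. They ask whether some conditions would allow a cost sublinear in $m$.

Their rescaling has a useful feature: it never needs to know who is who. This matters when visitors do not log in or records are not linked. We therefore ask: **can a learner that never sees identities do better than rescaling?** Such a learner must hide every set of $m$ rounds, and it cannot clip or discard a person's extra contributions.

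It can do better, provided $\delta>0$. The learner uses only randomly chosen rounds for learning and assigns them to random arms. A fixed group then has little influence on any one arm, even though the random choices are published.

### 1.1 Related Work

Private stochastic bandits were first studied by Mishra and Thakurta (2015) and Tossou and Dimitrakakis (2016). For pure privacy of one round, Shariff and Sheffet (2018) proved a lower bound of order $K\ln T/\epsilon$. Sajed and Sheffet (2019) matched it, and Azize et al. (2025) found the Bernoulli constant. Azize and Basu (2024) treat concentrated privacy. Rescaling these algorithms gives a privacy term of at least $Km/\epsilon$.

Chowdhury and Zhou (2022; 2023) handle returning users by scaling the noise with the number of visits, or by assuming at most one visit per batch. User-level methods obtain better rates for estimation (Levy et al. 2021; George et al. 2022) and contextual bandits (Huang et al. 2023). They aggregate each user's data separately, so they need identities.

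We borrow several ideas. Subsampling is known to improve group privacy (Ganesh 2024; Schuchardt et al. 2024). Lykouris, Mirrokni and Paes Leme (2018) use random exploration to dilute corrupted rewards. Exploration at rate proportional to $1/t$ appears in Auer, Cesa-Bianchi and Fischer (2002), and our second algorithm uses a test of KL-UCB type (Garivier and Cappé 2011). Our main lower bound adapts fingerprinting (Bun, Ullman and Vadhan 2014; Dwork et al. 2015). To our knowledge, the optimal regret without identities has not been determined before.

### 1.2 Our Contributions

- We determine the minimax regret for groups of size $m$ under $(\epsilon,\delta)$-privacy, up to logarithmic factors. The privacy cost is at most $(K\sqrt m+m\sqrt K)/\epsilon$. The algorithm is Probe-SE.
- We give an algorithm, Probe-KL, that attains the Lai–Robbins constant while hiding every set $S$ with $\sum_{t\in S,\,t\le T}1/t\le h(T)$ for all $T$. Here $h$ may grow like $\ln T/(\ln\ln T)^v$ for any $v>1$. Growth of order $\ln T$ forces linear regret.
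- We show that neither result is possible under pure privacy.

## 2 Preliminaries

### 2.1 Multi-Armed Bandit

There are $K\ge2$ arms. A *table* $x$ has a row $x_t\in[0,1]^K$ for each round. At round $t$ the learner picks $a_t$ and observes only $x_{t,a_t}$.

For regret, the rows are i.i.d. with mean $\mu$. Write $\mu_*=\max_a\mu_a$, $\Delta_a=\mu_*-\mu_a$ and
$$\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}.$$
We write $\mathrm{kl}$ for the Bernoulli relative entropy. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 Differential Privacy for Groups

Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$, and likewise with $P,Q$ exchanged.

**Definition 2.1.** Let $\mathcal G$ be a family of sets of rounds. An algorithm is *$(\epsilon,\delta)$-private for $\mathcal G$* if, whenever $\{t:x_t\ne x'_t\}\in\mathcal G$, the laws of $(a_1,\dots,a_T)$ on $x$ and $x'$ are $(\epsilon,\delta)$-close for every $T$.

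The tables here are arbitrary. The guarantee covers the whole action sequence, whereas the definition of Tossou and Dimitrakakis constrains one action at a time. For singletons, it is the Table DP of Azize and Basu (2024).

We take $\epsilon\in(0,1]$ and $\delta<1$, and study two families:
$$\mathcal G_m=\{S:|S|\le m\},\qquad \mathcal H_h=\Big\{S:\sum_{t\in S,\,t\le T}\frac1t\le h(T)\text{ for all }T\Big\}.$$
Here $1\le m\le T$ in the first family, and $h$ is positive and nondecreasing. With a large enough constant $h$, the second family already contains every interval $[t,2t]$ and every set with at most $t^{0.99}$ elements in $[1,t]$ for all $t$.

**Fact 2.1** (Dwork and Roth 2014; part (e), Geng et al. 2020).

(a) Closeness parameters add under adaptive composition.

(b) The ends of a chain of $g$ steps, each $(\epsilon,\delta)$-close, are $\big(g\epsilon,\ \delta\frac{e^{g\epsilon}-1}{e^\epsilon-1}\big)$-close.

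(c) Drawing $a$ with probability proportional to $e^{\epsilon s_a/(2D)}$ gives $(\epsilon,0)$-close outputs when $\|s-s'\|_\infty\le D$.

(d) For $\epsilon<1$, adding $\mathcal N(0,\sigma^2I)$ with $\sigma>D\sqrt{2\ln(1.25/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-close outputs when $\|s-s'\|_2\le D$.

(e) Let $\mathrm{TLap}(D,\epsilon,\delta)$ have density proportional to $e^{-\epsilon|z-B|/D}$ on $[0,2B]$, where $B=D(1+\epsilon^{-1}\ln(1/\delta))$. Adding it to scalars with $|s-s'|\le D$ gives $(\epsilon,\delta)$-close outputs.

### 2.3 Probing Mechanism

Time is cut into fixed epochs. Before an epoch, the learner uses its earlier releases to choose a *leader* $b$ and probabilities $q_{t,a}$. Each round $t$ independently receives label $a$ with probability $q_{t,a}$, and label $0$ otherwise.

A round labelled $a$ is a *probe*: arm $a$ is played and the reward is added to the epoch's sum $s_a$. On label $0$ the leader is played and the reward is discarded. At the end of the epoch, the learner releases the labels and a randomized function of $s$.

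**Lemma 2.1.** Let $x,x'$ differ on $S$, and condition on all earlier releases. Let $n_a$ count the probes of $a$ in this epoch that fall in $S$.

(i) For every labelling, $|s_a-s'_a|\le n_a$.

(ii) If $X$ is $n_a$ or $\sum_an_a$, then $\Pr(X\ge2\mathbb EX+u)\le e^{-u}$.

(iii) Suppose the randomized function has $(\epsilon',\delta')$-close outputs for all labellings outside a set of probability $\beta$. Then the full releases are $(\epsilon',\delta'+\beta)$-close.

*Proof.* Part (i) holds because rewards lie in $[0,1]$. For (ii), $X$ is a sum of independent indicators, so $\mathbb Ee^X\le e^{(e-1)\mathbb EX}$, and Markov's inequality applies. For (iii), average over the labels, whose law is the same on both tables. ∎

The actions are functions of the releases, so it suffices to make the releases private.

## 3 Group-Private Stochastic Multi-Armed Bandits

Both algorithms use the probing mechanism. The first probes at a constant rate and targets worst-case regret. The second probes at a rate close to $1/t$ and targets the asymptotic regret on each instance.

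### 3.1 The Probe-SE Algorithm

Probe-SE treats two tasks separately. Choosing one good arm needs noise proportional to $\max_an_a$. Deciding which arms to eliminate needs noise proportional to $\|n\|_2$, which can be much larger. So a good leader may be known long before the bad arms can be removed. In the meantime, the algorithm probes in at most a fraction $p$ of the rounds on average.

> **Algorithm 1: Probe-SE$(T,m,\epsilon,\delta,p)$**, with $\delta>0$ and $p\in(0,1]$.
>
> Set $q=p/K$, $\Lambda=\ln(5KT^2/\delta)$, $\epsilon_0=\epsilon/(2\Lambda)$, $D_\infty=2qm+\Lambda$ and $D_1=2pm+\Lambda$.
>
> Set $\sigma=2\sqrt{\Lambda D_\infty D_1}/\epsilon_0$, $z=\sigma\sqrt{2\Lambda}$ and $c_j=\sqrt{2^{j+1}q\Lambda}+\Lambda$.
>
> Start with $A=[K]$ and $b=1$. For $j=0,1,\dots$ until round $T$:
> 1. Run an epoch of $2^j$ rounds, probing each $a\in A$ with probability $q$.
> 2. Draw a new leader $b\in A$ with probability proportional to $\exp(\epsilon_0s_b/(2D_\infty))$.
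> 3. Release $\tilde s_a=s_a+\mathcal N(0,\sigma^2)$ for each $a\in A$.
> 4. Keep in $A$ the arms with $\tilde s_a\ge\max_{a'\in A}\tilde s_{a'}-2(c_j+z)$.

**Theorem 3.1.** Algorithm 1 is $(\epsilon,\delta)$-private for $\mathcal G_m$.

*Proof.* By Lemma 2.1, outside probability $(K+1)e^{-\Lambda}$ we have $\|s-s'\|_\infty\le D_\infty$ and $\|s-s'\|_1\le D_1$. Then $\|s-s'\|_2\le\sqrt{D_\infty D_1}$. By Fact 2.1(c,d), each epoch costs $(2\epsilon_0,(K+2)e^{-\Lambda})$. Compose over the at most $\min\{\Lambda,T\}$ epochs. ∎

The regret is governed by
$$F(p)=\frac m\epsilon+\sqrt{\frac{KT}p}+\frac K{\epsilon p}+\min\Big\{pT,\ \frac{K\sqrt{pm}+\sqrt K\,pm}{\epsilon}\Big\}.$$

**Theorem 3.2.** On every instance, Algorithm 1 has $\mathcal R_T\lesssim\Lambda^4F(p)$.

*Proof sketch.* The first three terms pay for the leader's gap. The last pays for probing bad arms, either until the horizon or until they are eliminated. The full proof is in Appendix A.1.

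### 3.2 The Probe-KL Algorithm

If an arm is probed with probability $\lambda/t$, a set $S$ receives $\lambda\sum_{t\in S}1/t$ of its probes on average. This is why $\mathcal H_h$ is the relevant family.

The difficulty is that the learner cannot resolve a doubt by a burst of exploration, since one group could own the entire burst. Probe-KL therefore demands slightly more confidence than it currently needs. This leaves a whole epoch in which to resolve any doubt.

Fix $v>1$ and put $\alpha=(v-1)/(v+5)$. Define
$$L_j=\exp(j^{1-\alpha}),\quad t_j=\lceil e^{L_j}\rceil,\quad H_j=\sum_{t_{j-1}<t\le t_j}\frac1t,$$
$$\lambda_j=j^{2\alpha},\quad \kappa_j=j^{-\alpha/3},\quad\eta_j=j^{-\alpha/6}.$$
With $\zeta$ the Riemann zeta function, let
$$\epsilon_j=\frac{\epsilon\, j^{-1-\alpha}}{K\zeta(1+\alpha)},\quad\delta_j=\frac{\delta\, j^{-1-\alpha}}{2K\zeta(1+\alpha)},\quad D_j=2\lambda_jh(t_j)+\ln\frac1{\delta_j}.$$
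Choose $j_0\ge2$ so that $t_j>t_{j-1}\ge K\lambda_j$ for all $j\ge j_0$.

> **Algorithm 2: Probe-KL$(h,v,\epsilon,\delta)$**, with $\delta>0$.
>
> Play arm 1 through round $t_{j_0-1}$. Set $b=1$, $\ell=0$ and $N_a=\tilde S_a=0$. For $j\ge j_0$:
> 1. Set $I_a=\mathrm{kl}(\tilde S_a/N_a,\ell)$ if $N_a>0$ and $\tilde S_a/N_a<\ell<1$. Otherwise set $I_a=0$.
> 2. Call $a$ *dormant* if $a\ne b$ and $N_aI_a\ge(1+\eta_j)L_j$. Call it *active* otherwise.
> 3. Give active arms the rate $\rho_a=\lambda_j$. Give dormant arms the rate $\rho_a=\min\{\lambda_j,\ ((1+2\eta_j)L_j/I_a-N_a)^+/H_j\}$.
> 4. In rounds $t_{j-1}<t\le t_j$, probe $a$ with probability $\rho_a/t$.
> 5. Release $\tilde s_a=s_a+\mathrm{TLap}(D_j,\epsilon_j,\delta_j)$ for every $a$. Add it to $\tilde S_a$, and add the number of new probes to $N_a$.
> 6. Let $b$ be an active arm with largest $\tilde s_b$. Set $\ell=\tilde s_b/(\lambda_jH_j)-\kappa_j$.

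**Theorem 3.3.** Algorithm 2 is $(\epsilon,\delta)$-private for $\mathcal H_h$.

*Proof.* In epoch $j$ we have $\mathbb En_a\le\lambda_jh(t_j)$, so $n_a\le D_j$ outside probability $\delta_j$. By Lemma 2.1 and Fact 2.1(e), the epoch costs $(K\epsilon_j,2K\delta_j)$. Sum over $j$. ∎

**Theorem 3.4.** Suppose $h(T)=O(\ln T/(\ln\ln T)^v)$. On every instance with all means in $(0,1)$, Algorithm 2 satisfies
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_*)}.$$

For Bernoulli arms, no consistent algorithm has a smaller constant, even without privacy (Lai and Robbins 1985).

*Proof sketch.* An optimal arm is so seldom dormant that wrong leaders cost a constant in total. The noise is negligible next to the probe counts, so suboptimal arms stay dormant and track their targets. The full proof is in Appendix A.2.

### 3.3 Lower Bounds

The next theorem shows that Probe-SE, with the best choice of $p$, is optimal up to the factor $\Lambda^4$.

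**Theorem 3.5.** Let $0\le\delta\le\epsilon/T$. Every algorithm that is $(\epsilon,\delta)$-private for $\mathcal G_m$ has, on some Bernoulli instance,
$$\mathcal R_T\gtrsim\Phi:=\min\Big\{T,\ \inf_{0<p\le1}F(p)\Big\}.$$

*Proof sketch.* Low regret forces many pulls of every arm that might be best, and this number defines $p$. Either bad arms are pulled as often, or the actions reveal which arms are bad. Two fingerprinting arguments limit how fast this can be revealed. The full proof is in Appendix B.1.

**Corollary 3.1.** For $0<\delta\le\epsilon/T$, the minimax regret lies between constant multiples of $\Phi$ and $\Lambda^4\Phi$. Moreover, $\Phi\asymp\min\{T,\ m/\epsilon+\min(\Phi_1,\Phi_2)\}$, where
$$\Phi_1=K^{1/3}T^{2/3}+\sqrt{\frac{KT}\epsilon},$$
$$\Phi_2=\sqrt{KT}+\frac{Km^{1/3}}\epsilon+\Big(\frac{K^3mT}{\epsilon^2}\Big)^{1/4}+\sqrt K\Big(\frac{mT}\epsilon\Big)^{1/3}.$$

*Proof.* The first claim combines Theorems 3.1, 3.2 and 3.5. For the second, treat each branch of the minimum in $F$ separately. Each term is a monomial in $p$, so its sublevel sets are intervals. Hence all terms can be made at most $V$ exactly when $V$ is at least each nonincreasing term at $p=1$, and at least each value where a decreasing term crosses an increasing one.

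These values are $m/\epsilon$ and the displayed terms, apart from three that are absorbed:

- In the first branch, $\sqrt{KT}\le\Phi_1$.
- We have $K/\epsilon\le\min(\Phi_1,\Phi_2)$ if $T\ge K/\epsilon$. Otherwise both expressions for $\Phi$ equal $T$.
- In the second branch, $K^{3/4}m^{1/2}/\epsilon\le(Km^{1/3}+m)/\epsilon$. ∎

Under pure privacy, the privacy inequality holds for each action sequence separately. The group can then be chosen to fit the sequence, and random probing does not help.

**Theorem 3.6.** Let $\delta=0$.

(a) Every algorithm private for $\mathcal G_m$ has $\mathcal R_T\gtrsim\min\{T,\sqrt{KT}+Km/\epsilon\}$ on some Bernoulli instance.

(b) Let an algorithm be private for $\mathcal H_1$. If it has regret $O(T/\ln^2T)$ on one Bernoulli instance whose means lie in $(0,1)$ and are not all equal, then it has regret $\Omega(T)$ on another.

Part (a) is matched up to logarithms by rescaling the algorithm of Sajed and Sheffet (2019), whose regret is $O(\sqrt{KT\ln T}+K\ln T/\epsilon)$.

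Finally, the growth condition in Theorem 3.4 is within a factor $(\ln\ln T)^v$ of being necessary.

**Theorem 3.7.** Let $h(T)=c\ln(eT)$ with $c>0$. For every algorithm that is $(\epsilon,\delta)$-private for $\mathcal H_h$, there are two Bernoulli instances whose regrets sum to $\Omega(T)$.

These two theorems are proved in Appendices B.2 and B.3.

## 4 Comparison with Rescaling

We report no experiments and have not optimized constants. The table compares the bounds. Its first three rows omit logarithmic factors.

| | Pure privacy | $(\epsilon,\delta)$-privacy |
|---|---|---|
| Cost added to $\sqrt{KT}$ for $\mathcal G_m$, capped at $T$ | $Km/\epsilon$ | at most $(K\sqrt m+m\sqrt K)/\epsilon$ |
| Horizon from which regret is $\sqrt{KT}$ | $Km^2/\epsilon^2$ | $(K+m)m/\epsilon^2$ |
| Regret for $m=K$, $T=K^2$, $\epsilon=1$ | $T$ | $\sqrt{KT}$ |
| Regret on fixed instances for $\mathcal H_1$ | not always $O(T/\ln^2T)$ | Lai–Robbins |

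No better single-round algorithm could close this gap through rescaling. Theorem 3.5 with group size one shows that privacy at level $\epsilon/m$, with $\delta\le\epsilon/(mT)$, already costs $\min\{T,Km/\epsilon\}$.

## 5 Conclusion and Future Work

Under approximate privacy, a learner can protect returning individuals much more cheaply than by rescaling, without recognizing them. The only term linear in $m$ in the minimax regret is $m/\epsilon$. On a fixed instance, the leading term does not depend on $m$ at all.

Two questions remain. One is the exact growth rate of $h$ at which logarithmic regret becomes impossible. The other is the regret when one individual's rewards are statistically dependent. Our privacy guarantees cover that case, but our regret bounds assume independent rounds.

## A Collected Proofs

### A.1 Proof of Theorem 3.2

Condition on the past at the start of a complete epoch $j$. For $a\in A$, the sum $s_a$ has independent terms in $[0,1]$, mean $q2^j\mu_a$ and variance at most $q2^j$. Put $z'=2D_\infty\Lambda/\epsilon_0$. Bernstein's inequality, the Gaussian tail bound and the definition of step 2 give, outside probability $5Ke^{-\Lambda}$,
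$$|s_a-q2^j\mu_a|\le c_j,\qquad|\tilde s_a-s_a|\le z,\qquad s_b\ge s_a-z'\qquad\text{for all }a\in A.$$
The probability of a failure in any epoch is at most $1/T$, so failures cost at most $1$. Epoch $0$ also costs at most $1$.

Suppose there is no failure through epoch $j$. Then step 4 has not removed an optimal arm. The new leader satisfies $q2^j\Delta_b\le2c_j+z'$, and every surviving arm satisfies $q2^j\Delta_a\le4(c_j+z)$. Since $K\le1/q$, the conditional regret of epoch $j+1$ is at most
$$\frac{2(2c_j+z')}q+\min\{pT,\,8K(c_j+z)\}\le\frac{12c_j+2z'}q+\min\{pT,\,8Kz\}.$$
We have $2^j\le T$ and $D_\infty D_1\le\Lambda^2(1+2pm+p^2m^2/K)$. Therefore
$$\frac{c_j}q\lesssim\Lambda\Big(\sqrt{\frac{KT}p}+\frac Kp\Big),\quad\frac{z'}q\lesssim\frac{\Lambda^3}\epsilon\Big(m+\frac Kp\Big),\quad Kz\lesssim\frac{\Lambda^3}\epsilon\big(K+K\sqrt{pm}+\sqrt K\,pm\big).$$
Each of the at most $\Lambda$ epochs thus costs $O(\Lambda^3F(p))$. ∎

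### A.2 Proof of Theorem 3.4

Constants here may depend on the instance and on the algorithm's parameters, and $j$ is large. Call a sequence of events *rare* if their probabilities are $O(L_j^{-C})$ for every $C$. We use
$$H_j\sim(1-\alpha)L_jj^{-\alpha},\qquad L_{j+1}/L_j=1+O(j^{-\alpha}),\qquad j^{-\alpha}=o(\kappa_j),\qquad\kappa_j=o(\eta_j).$$
Also, $L_j$ grows faster than every power of $j$. The successive probe rewards of each arm are i.i.d.

**Noise.** The assumption on $h$ gives $h(t_j)=O(L_jj^{-1-5\alpha})$, so $D_j=O(L_jj^{-1-3\alpha})$. The noise in epoch $j$ is nonnegative and at most
$$O(L_jj^{-2\alpha}\ln j)=o(\kappa_jH_j).$$
Splitting the sum over epochs at $j/2$ shows that the total noise in $\tilde S_a$ after epoch $j$ is $o(\kappa_jL_j)$.

**The leader.** Let $E_j$ be the event that every active arm in epoch $j$ satisfies $|\tilde s_a/(\lambda_jH_j)-\mu_a|\le\kappa_j$. Since $\kappa_j^2\lambda_jH_j/L_j\to\infty$, Bernstein's inequality gives $\Pr(E_j^c)\le e^{-3L_j}$. On $E_j$, the new value of $\ell$ is at most $\mu_*$.

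Fix an optimal arm $*$. Its probe count before epoch $j$ is dominated by a sum of independent indicators with mean $O(\lambda_jL_j)$. So the count is at most $L_j^2$ outside probability $e^{-3L_j}$.

Suppose $E_{j-1}$ holds and $*$ is dormant in epoch $j$. As the noise is nonnegative, the true average $\bar\mu$ of its $n$ probes satisfies
$$\bar\mu<\mu_*,\qquad n\,\mathrm{kl}(\bar\mu,\mu_*)\ge(1+\eta_j)L_j.$$
For each fixed $n$, the Chernoff–Hoeffding bound gives this probability at most $e^{-(1+\eta_j)L_j}$.

Let $\mathcal A_j$ be the event that $E_j$ holds and $*$ is active in epoch $j$. A union bound gives
$$\Pr(\mathcal A_j^c)\le L_j^2e^{-(1+\eta_j)L_j}+3e^{-3L_{j-1}}.$$
Hence $\mathcal A_j^c$ is rare, and $\sum_jt_{j+1}\Pr(\mathcal A_j^c)<\infty$. On $\mathcal A_j$, the new leader has gap at most $2\kappa_j$, so it is optimal, and $\mu_*-2\kappa_j\le\ell\le\mu_*$. The rounds that are not probes therefore have finite total regret.

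**The estimates.** Fix a suboptimal arm $a$ and write $I=\mathrm{kl}(\mu_a,\mu_*)$. Let $N^{(j)}$ be its probe count after epoch $j$, and let $I^{(j)}$ be the value of $I_a$ used in epoch $j$.

If $a$ is active in epoch $j$, then $N^{(j)}\ge\lambda_jH_j/2$ outside a rare event. If it is dormant and $E_{j-1}$ holds, then $N^{(j)}\ge L_j/\mathrm{kl}(0,\mu_*)$. So $N^{(j)}\ge cL_j$ for some $c>0$, outside a rare event.

Hoeffding's inequality, summed over sample sizes at least $cL_j$, and the noise bound now give $\tilde S_a/N^{(j)}=\mu_a+O(\kappa_j)$ outside a rare event. Since $\mathrm{kl}$ is smooth near $(\mu_a,\mu_*)$, outside a rare event
$$I^{(j+1)}=(1+O(\kappa_j))I.\tag{A.1}$$

**The probes.** Let $n_j=(1+2\eta_j)L_j/I^{(j)}$. When (A.1) holds for $I^{(j)}$, we have $n_j=O(L_j)=o(\lambda_jH_j)$, so the cap in step 3 is not reached.

If $a$ is then dormant, its new probes have conditional mean $(n_j-N^{(j-1)})^+$. By Bernstein's inequality, outside a rare event,
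$$\big|N^{(j)}-\max\{N^{(j-1)},n_j\}\big|\le L_j^{2/3}.\tag{A.2}$$
If $a$ is active, then $N^{(j)}\ge\lambda_jH_j/2\ge n_j$ outside a rare event. In both cases,
$$N^{(j)}I^{(j+1)}\ge(1+2\eta_j-O(\kappa_j))L_j\ge(1+\eta_{j+1})L_{j+1}.$$
On $\mathcal A_j$ the arm $a$ is not the next leader. So it is dormant in epoch $j+1$ outside a rare event.

It follows that there are rare events $Q_j$ outside which (A.2) holds and $n_j\le(1+3\eta_j)L_j/I$. For the finitely many small $j$, take $Q_j$ to be the whole space. With $X_i$ the number of probes of $a$ in epoch $i$, induction gives
$$N^{(j)}\le\max_{i\le j}\frac{(1+3\eta_i)L_i}I+jL_j^{2/3}+\sum_{i\le j}X_i\mathbf 1_{Q_i}.$$
Since $\mathbb EX_i^2=O(L_i^4)$, Cauchy–Schwarz shows that the last sum has bounded expectation. Thus $\mathbb EN^{(j)}\le(1+o(1))L_j/I$. Finally, $L_j=(1+o(1))\ln T$ for $t_{j-1}<T\le t_j$. ∎

## B Proofs of the Lower Bounds

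In this appendix, $N_a$ counts all pulls of arm $a$ up to round $T$.

**Lemma B.1.** Let $P,Q$ be $(\epsilon,\delta)$-close, for any $\epsilon\ge0$. Then
$$\mathrm{TV}(P,Q)\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta.$$
If $|Z|\le B$, then
$$\mathbb E_PZ\le\mathbb E_QZ+(e^\epsilon-1)\mathbb E_Q|Z|+2\delta B.$$

*Proof.* For the first claim, add $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E^c)\le e^\epsilon P(E^c)+\delta$. For the second, integrating tail probabilities gives $\mathbb E_PZ^+\le e^\epsilon\mathbb E_QZ^++\delta B$ and $\mathbb E_PZ^-\ge e^{-\epsilon}\mathbb E_QZ^--\delta B$. Subtract. ∎

We use the following pair of instances twice. Put each round in a set $S_\gamma$ independently with probability $\gamma$. In instance $i\in\{1,2\}$, the rows in $S_\gamma$ equal the $i$th unit vector. The other rows consist of fair coins shared by the two instances. Arm $i$ is then best by a margin $\gamma$. Considering the event $N_1\le T/2$ gives
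$$\mathcal R_T^{(1)}+\mathcal R_T^{(2)}\ge\frac{\gamma T}2(1-\tau),\tag{B.1}$$
where $\tau$ is the total variation distance between the two laws of the actions.

### B.1 Proof of Theorem 3.5

Let $R$ be the supremum of the regret over Bernoulli instances. The first round alone gives $R\ge1/2$. We may therefore assume $T\ge10^4$ and $R\le T/320$, since otherwise $R\gtrsim T$. We will find $p$ with $F(p)\lesssim R$.

**Step 1: the term $m/\epsilon$.** Take $\gamma=\min\{1,m/(10\epsilon T)\}$. The two tables are joined by a chain of $\lceil|S_\gamma|/m\rceil$ protected changes. By Lemma B.1,
$$\tau\le(\epsilon/2+\delta)(1+\gamma T/m)\le0.6.$$
So (B.1) gives $R\ge\min\{T,m/\epsilon\}/100$. Since $R\le T/320$, we have $m/\epsilon\le100R$.

**Step 2: every contender is pulled often.** Put
$$\Delta=\frac{32R}T\le\frac1{10},\qquad n=\min\Big\{\frac{3T}4,\ \frac1{100}\max\Big(\frac1{\Delta^2},\frac1{\epsilon\Delta}\Big)\Big\},\qquad f_a=\mathbf 1\{N_a>n\}.$$
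We claim that
$$\mathbb E_\mu f_a\ge\tfrac34\quad\text{whenever }\mu\in[0,\tfrac12]^K\text{ and }\mu_a=\tfrac12.\tag{B.2}$$
Raise $\mu_a$ to $1/2+\Delta$. Then $\mathbb E(T-N_a)\le T/32$, so $\mathbb Ef_a\ge7/8$ by Markov's inequality. It suffices to show that the raise increases $\mathbb Ef_a$ by at most $1/8$.

Suppose first that $n\le1/(100\Delta^2)$. The value of $f_a$ is determined after reading at most $n$ rewards of arm $a$. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le8\Delta^2/3$, Pinsker's inequality bounds the increase by $\sqrt{4n\Delta^2/3}<1/8$.

Otherwise $n\le1/(100\epsilon\Delta)$. Take all table entries independent, so that
$$\frac{\partial\,\mathbb Ef_a}{\partial\mu_a}=\sum_t\big(\mathbb E[f_a\mid x_{t,a}=1]-\mathbb E[f_a\mid x_{t,a}=0]\big).$$
Let $B_t$ be the event that round $t$ is one of the first $\lfloor n\rfloor$ pulls of $a$. Its probability does not depend on $x_{t,a}$. Outside $B_t$, either $x_{t,a}$ is never read or $f_a=1$ already. So only the event $\{f_a=1\}\cap B_t$ contributes to the $t$th difference.

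By privacy, that difference is at most $2\epsilon\Pr(B_t)+\delta$. The derivative is thus at most $2\epsilon n+T\delta$. The increase is at most $\Delta(2\epsilon n+1)\le0.12$, which proves (B.2).

Applying (B.2) with all means equal to $1/2$ gives $3Kn/4\le T$. So $n\le2T/3$, and the cap $3T/4$ in the definition of $n$ is not reached. Set $p=Kn/(2T)\le1$. Then
$$\sqrt{\frac{KT}p}+\frac K{\epsilon p}=T\sqrt{\frac2n}+\frac{2T}{\epsilon n}\lesssim T\Delta\lesssim R.$$

It remains to bound the minimum in $F(p)$. Let
$$k=K-1,\qquad G=\frac{60R}{kn}\le\frac{60R}{pT}.$$
If $G>10^{-4}$, then $pT\lesssim R$ and we are done. Assume $G\le10^{-4}$.

**Step 3: a prior.** Let $\theta_1,\dots,\theta_k$ be independent with density $1/(2\sqrt\theta)$ on $(0,1)$. Put $w(\theta)=2\sqrt\theta\,(1-\theta^{3/2})$. For any polynomial $\psi$, integration by parts gives
$$-\mathbb E[w(\theta_a)\psi'(\theta_a)]=\psi(0)-3\,\mathbb E[\theta_a\psi(\theta_a)].\tag{B.3}$$
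We also have $w(\theta)^2\le4\theta$ and $w(\theta)^2\le6\theta(1-\theta)$.

**Step 4: the term $K\sqrt{pm}/\epsilon$.** Let $\mu_K=1/2$ and $\mu_a=1/2-G\theta_a$ for $a\le k$, with independent table entries. The regret bound gives $\sum_{a\le k}\mathbb E[\theta_af_a]\le R/(Gn)=k/60$. Write $\psi_a=\mathbb E[f_a\mid\theta]$. By (B.2) and (B.3),
$$-\sum_{a\le k}\mathbb E\Big[w(\theta_a)\frac{\partial\psi_a}{\partial\theta_a}\Big]\ge\frac k{10}.\tag{B.4}$$

Put $u_a=Gw(\theta_a)/(\mu_a(1-\mu_a))$ and $u_K=0$. Then $0\le u_a\le9G$ and $u_a^2\le81G\Delta_a$. Split the rounds into at most $2T/m$ blocks $J$ of size at most $m$. Differentiating the likelihood of the observed rewards shows that the left side of (B.4) equals $\sum_J\mathbb EZ_J$, where
$$Z_J=\sum_{t\in J}u_{a_t}f_{a_t}\,(x_{t,a_t}-\mu_{a_t}).$$

Run the algorithm again on a table whose rows in $J$ are resampled. Let $Z_J'$ be the same expression, evaluated with the new actions and the original $x$. Given $\theta$, the new actions have the original law and are independent of the original rows in $J$. Therefore $\mathbb EZ_J'=0$ and
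$$\sum_J\mathbb E(Z_J')^2\le\frac14\mathbb E\sum_tu_{a_t}^2\le\frac{81}4GR.$$

Apply Lemma B.1 conditionally on $\theta$ and the two tables, with $B=9G|J|$. Summing over blocks and using Cauchy–Schwarz,
$$\frac k{10}\le9\epsilon\sqrt{\frac{2TGR}m}+18G\delta T.$$
The last term is at most $k/20$. Substituting $G\le60R/(pT)$ gives $R\gtrsim K\sqrt{pm}/\epsilon$.

**Step 5: the term $\sqrt K\,pm/\epsilon$.** This step uses groups that the learner cannot locate. Create $d=\lceil2GT/m\rceil$ individuals. Given $\theta$, individual $i$ has independent bits $y_{i,a}\sim\mathrm{Bernoulli}(\theta_a)$ for $a\le k$, and $y_{i,K}=0$.

Each round has an independent fair coin $\xi_t$. Independently, with probability $2G$ the round is owned by a uniformly chosen individual $i$, and then $x_{t,a}=\xi_t(1-y_{i,a})$. Otherwise $x_{t,a}=\xi_t$ for all $a$.

Given $y$, the rows are i.i.d. The learner reads one entry per row, so it faces exactly the Bernoulli instance $\mu_a=1/2-G\bar y_a$, where $\bar y_a=d^{-1}\sum_iy_{i,a}$. Hence $\sum_{a\le k}\mathbb E[\bar y_af_a]\le k/60$.

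The prior is $\mathrm{Beta}(1/2,1)$, so
$$\mathbb E[\theta_a\mid y]=\frac{d\bar y_a+1/2}{d+3/2}\le\bar y_a+\frac15.$$
The actions are independent of $\theta$ given $y$. Thus $3\sum_{a\le k}\mathbb E[\theta_af_a]\le k/20+3k/5$. Also, $\theta_a=0$ forces $\mu_a=1/2$, so (B.2) applies there. Since $\frac34-\frac1{20}-\frac35=\frac1{10}$, inequality (B.4) holds in this experiment too.

Differentiating the likelihood of $y$ shows that the left side of (B.4) now equals $\sum_i\mathbb EZ_i$, where
$$Z_i=\sum_{a\le k}f_aY_{i,a},\qquad Y_{i,a}=\frac{w(\theta_a)(\theta_a-y_{i,a})}{\theta_a(1-\theta_a)}.$$
Given $\theta$, the $Y_{i,a}$ are independent, with mean zero and variance at most $6$.

Resample $y_i$, keeping the owners and coins. Let $Z_i'$ use the new actions and the original $Y_{i,a}$. Conditionally on the owners and coins,
$$\mathbb EZ_i'=0,\qquad\mathbb E|Z_i'|\le\sqrt{6k},\qquad\mathbb E\sum_a|Y_{i,a}|\le\sqrt6\,k.$$

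The number $X$ of rounds owned by $i$ is binomial with mean at most $m$. The two tables are joined by $g=\lceil X/m\rceil$ protected changes, and
$$\mathbb Ee^g\le e\cdot\exp\big(m(e^{1/m}-1)\big)\le e^e<16.$$
By convexity, $e^{g\epsilon}-1\le\epsilon(e^g-1)$. So the second parameter in Fact 2.1(b) is at most $\delta(e^g-1)$. Apply Lemma B.1 conditionally on everything except the learner's coins, with $B=\sum_a|Y_{i,a}|$, and then average:
$$\mathbb EZ_i\le15\epsilon\sqrt{6k}+30\sqrt6\,\delta k\le37\epsilon\sqrt k+74\delta k.$$

Since $d\le3\cdot10^{-4}T$, we have $74\delta d\le1/20$. Thus (B.4) gives $d\ge\sqrt k/(740\epsilon)$.

If $d\ge2$, then $d\le4GT/m\le240R/(pm)$, so $R\gtrsim\sqrt K\,pm/\epsilon$. If $d=1$, then $K$ is bounded by a universal constant, and Step 1 gives the same conclusion.

Together, these steps give $F(p)\lesssim R$. ∎

### B.2 Proof of Theorem 3.6

The probability $P_x(\mathbf a)$ of an action sequence depends only on the entries $x_{t,a_t}$, an observation also used by Azize and Basu (2024). Suppose the rounds where these entries differ between $x$ and $x'$ can be covered by $g$ protected sets. Then pure privacy gives
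$$P_{x'}(\mathbf a)\ge e^{-g\epsilon}P_x(\mathbf a).\tag{B.5}$$

(a) On the all-zero table, some arm $a$ has $\mathbb EN_a\le T/K$. So $N_a\le3T/(2K)\le3T/4$ with probability at least $1/3$.

Make that arm Bernoulli with mean $\gamma=\min\{1,Km/(\epsilon T)\}$. By (B.5) and Jensen's inequality, each sequence with $N_a\le3T/(2K)$ keeps at least the fraction $e^{-\epsilon(1+\gamma N_a/m)}\ge e^{-5/2}$ of its probability. The regret is therefore at least $e^{-5/2}\gamma T/12$. The bound $\min\{T,\sqrt{KT}\}$ follows from Theorem 3.5.

(b) Let $a$ be a suboptimal arm, and put $W_T=\sum_{t\le T}\mathbf 1\{a_t=a\}/t$. Summation by parts and the regret assumption give $\sup_T\mathbb EW_T<\infty$. Choose $B$ with $\Pr(W_T\le B)\ge1/2$ for all $T$.

When $W_T\le B$, a greedy partition splits the pulls of $a$ into at most $2B+1$ sets of $\mathcal H_1$. Raise $\mu_a$ above $\mu_*$, leaving the other columns of the table unchanged. By (B.5), the event $W_T\le B$ still has probability at least $e^{-(2B+1)\epsilon}/2$.

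Every action sequence satisfies $W_T\ge\ln\frac{T+1}{T-N_a+1}$. So on this event $T-N_a\ge e^{-B}(T+1)-1$, and the regret is linear. ∎

### B.3 Proof of Theorem 3.7

Write $S_\gamma=\{t:V_t\le\gamma\}$ with $V_t$ independent and uniform on $(0,1)$. Let $\gamma_0=\min\{c,1\}/2$. By the strong law and summation by parts, almost surely
$$\sum_{t\in S_{\gamma_0},\,t\le T}\frac1t\sim\gamma_0\ln T.$$
So there is an almost surely finite $T_0$ such that every $S_\gamma$ with $\gamma\le\gamma_0$ satisfies the constraint of $\mathcal H_h$ for all $T\ge T_0$. If also $\gamma<\min_{t\le T_0}V_t$, it satisfies the constraint for all $T$. Hence $\Pr(S_\gamma\notin\mathcal H_h)\to0$ as $\gamma\to0$.

By Lemma B.1, for every $T$,
$$\tau\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}+\Pr(S_\gamma\notin\mathcal H_h).$$
The right side is less than $1$ for a small fixed $\gamma$, and (B.1) completes the proof. ∎
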